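# The worst-case speedup of greedy blocks in the nonlinear Bregman-Kaczmarz method with averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy block Kaczmarz methods average over all equations whose residual is at least a fixed fraction of the largest one. Such a block may contain a single equation, so the existing convergence bounds guarantee no gain over the maximum residual method. In this paper, the worst-case gain is determined. If the rows of the Jacobian have coherence $\mu$, the leading term of the iteration bound improves by a factor of order $1/\mu$, and this factor is sharp. For Gaussian linear and quadratic systems whose solution has sparsity proportional to the dimension $n$, halving the error takes $\sqrt n$ iterations in the worst case, against $n$ for the maximum residual method, both up to logarithms. A vanishing random perturbation of the threshold reduces $\sqrt n$ to $n^{o(1)}$. The results are global for linear systems with the Euclidean distance and local for nonlinear sparse recovery.

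## 1 Introduction

Consider a system of $m$ equations
$$F(x)=0, \tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable and a sparse solution $\hat x$ is sought. The nonlinear Bregman-Kaczmarz method of Gower, Lorenz and Winkler [1] linearizes one equation per iteration and promotes sparsity through a convex function $\varphi$. Xiao, Gao and Yin [2] proposed to average over the greedy block
$$\mathcal I_k=\Big\{i:\ |F_i(x_k)|^2\ge\theta\max_j|F_j(x_k)|^2\Big\},\qquad \theta\in(0,1). \tag{1.2}$$
On Gaussian quadratic equations they observed far fewer iterations than with the maximum residual rule. Both rules evaluate all $m$ residuals at every iteration, so the iteration count is a natural measure of cost.

Rules of the form (1.2) also appear in greedy block Kaczmarz methods for linear systems [3, 4], in a recent double-block method [5], and in stagewise weak pursuits [6]. The convergence factors in [2, 4] depend on the blocks that happen to be selected, while the estimate in [5] uses only the largest residual. None of them bounds the block size from below. Guaranteed gains are known when the block size is prescribed, for instance for random blocks [7] and for super greedy algorithms in incoherent dictionaries [8]. For the maximum residual method and its sampled variants, see [9, 10].

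In this paper, the following question is answered: *how much acceleration does the rule (1.2) itself guarantee?* No gain can be guaranteed in a single step. However, a small block reduces the largest residual and a large block reduces the error, and one Lyapunov function captures both effects. This gives a gain of order $1/\mu$ for rows of coherence $\mu$ (Theorem 3.1), which cannot be improved (Theorem 4.1).

The Gaussian systems considered here include the first test problem of [2]. When the sparsity is proportional to $n$, Theorems 3.2, 3.3 and 4.2 give the following bounds.

| Selection rule | Iterations to halve the error from the worst starting point |
|---|---|
| maximum residual | between $cn/\log n$ and $Cn$ |
| (1.2) with constant $\theta$ | between $c\sqrt n/\log^2 n$ and $C\sqrt{n\log n}$ |
| (1.2) with slightly randomized $\theta$ | at most $\exp(10\sqrt{\log n\log\log n})$ |

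To the best of our knowledge, these are the first a priori speedups, and the first matching lower bounds, for the Kaczmarz method with the rule (1.2).

Three ideas are borrowed. The localization by strict complementarity is standard for shrinkage iterations [11]. The use of conditioning and Gaussian integration by parts to control the feedback of a row on itself follows the spirit of [12, 13]. The randomized threshold is motivated by smoothed analysis [14].

Section 2 recalls the method and fixes the setting. Upper bounds are proved in Section 3 and lower bounds in Section 4. Section 5 contains conclusions and open questions.

## 2 Greedy block nonlinear Bregman-Kaczmarz method

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $F(\hat x)=0$, and
$$\varphi(x)=\lambda\|x\|_1+\tfrac12\|x\|^2,\qquad\lambda\ge0 .$$
Then $\nabla\varphi^*$ is the soft shrinkage $S_\lambda(x)=\operatorname{sign}(x)(|x|-\lambda)_+$. With weights proportional to the squared row norms and with the adaptive stepsize, the method of [2] takes the following form.

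**Algorithm 1.** Given $x_0^*\in\mathbb R^n$, $\theta\in(0,1)$ and $\delta\in(0,2)$, repeat for $k=0,1,\dots$:

1. Set $x_k=S_\lambda(x_k^*)$, $r_k=F(x_k)$ and $J_k=F'(x_k)$. Stop if $r_k=0$.
2. Choose $\mathcal I_k$ by (1.2). Let $u_k\in\mathbb R^m$ agree with $r_k$ on $\mathcal I_k$ and vanish elsewhere.
3. Set $\alpha_k=\delta\|u_k\|^2/\|J_k^Tu_k\|^2$ and $x_{k+1}^*=x_k^*-\alpha_kJ_k^Tu_k$.

The *maximum residual method* takes for $\mathcal I_k$ one index at which $|r_{k,i}|$ is largest. We write
$$e_k=x_k-\hat x,\quad M_k=\|r_k\|_\infty,\quad N_k=|\mathcal I_k|,\quad \vartheta=\sqrt\theta,\quad J=F'(\hat x),$$
and $a_i^T$ for the $i$th row of $J$. Let $\mathcal S=\operatorname{supp}\hat x\neq\emptyset$ if $\lambda>0$, and $\mathcal S=\{1,\dots,n\}$ if $\lambda=0$. Put $s=|\mathcal S|$, and let $P$ be the coordinate projector onto $\mathcal S$.

**Definition 2.1.** A subgradient $\hat x^*\in\partial\varphi(\hat x)$ is *nondegenerate* if $|\hat x_j^*|<\lambda$ for all $j\notin\mathcal S$.

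A nondegenerate $\hat x^*$ is fixed from now on, and it is assumed that
$$\gamma=\min\{\|Jv\|_\infty:\ v=Pv,\ \|v\|=1\}>0 .$$
This is the constant that governs the maximum residual method [9].

**Definition 2.2.** The *halving time* $\mathrm{IT}(x_0^*)$ is the first $k$ with $\|e_k\|\le\frac12\|e_0\|$. The *worst-case halving time* is $\limsup_{x_0^*\to\hat x^*}\mathrm{IT}(x_0^*)$. It is denoted by $\mathrm{IT}_\theta$ for Algorithm 1 and by $\mathrm{IT}_{\rm MR}$ for the maximum residual method.

If $F$ is affine and $\lambda=0$, the iteration is homogeneous in $e_0$, so this is the supremum over all starting points. Multiplying $F$ by a constant does not change the iterates, which allows the following normalizations.

**Definition 2.3.** For $\mu,\tau\in(0,1]$, the system is *$(\mu,\tau)$-incoherent* if, for all $i,j$,
$$|(JJ^T-I)_{ij}|\le\mu,\qquad |(JPJ^T-\tau I)_{ij}|\le\tau\mu .$$

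For $\lambda=0$, $\tau=1$ and unit rows, this says that the mutual coherence of the rows is at most $\mu$.

**Definition 2.4.** Put $L=\log n$. A random system with fixed $\hat x$ is *Gaussian* if $s\ge L^2$, $2s\le m\le n^{C_0}$, and the $a_i$ are independent $N(0,\Sigma/n)$ vectors, where
$$\Sigma=I+ww^T,\qquad w=Pw,\qquad\|w\|\le1 .$$
For such a system we put $\tau=s/n$.

Gaussian linear systems correspond to $w=0$. The quadratic equations of [1, 2] are
$$F_i(x)=\tfrac12\langle x,A^{(i)}x\rangle+\langle b^{(i)},x\rangle+c^{(i)},$$
with standard normal $A^{(i)},b^{(i)}$ and with $c^{(i)}$ chosen so that $F(\hat x)=0$. Here $\nabla F_i(\hat x)$ has covariance $(1+\frac12\|\hat x\|^2)I+\frac12\hat x\hat x^T$. After scaling, this is Definition 2.4 with $w=\hat x/\sqrt{2+\|\hat x\|^2}$.

The positive constants $c,C$, and those in $O(\cdot)$, depend only on $\theta,\delta,C_0$ and on a lower bound $\tau_0$ for $\tau$ when one is assumed. *With high probability* (w.h.p.) means with probability tending to one as $n\to\infty$.

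## 3 Convergence analysis

Two lemmas are used throughout the analysis.

**Lemma 3.1** ([15]). *Let $\Gamma$ be a $b\times d$ standard Gaussian matrix and $t\ge0$. With probability at least $1-2e^{-t^2/2}$, every unit vector $v\in\mathbb R^b$ satisfies $\big|\|\Gamma^Tv\|-\sqrt d\big|\le\sqrt b+t$.*

**Lemma 3.2.** *For every $\varepsilon>0$ there is a neighborhood of $\hat x^*$ with the following property. If $x_0^*$ lies in it and every block contains an index of largest residual, then the iteration is well defined, $e_k=Pe_k$, and*
$$e_{k+1}=e_k-\alpha_kPJ_k^Tu_k,\qquad r_{k+1}=r_k-\alpha_kG_ku_k, \tag{3.1}$$
$$\|e_{k+1}\|^2\le\|e_k\|^2-\tfrac{2-\delta}{2}\,\alpha_k\|u_k\|^2, \tag{3.2}$$
*where $\|G_k-JPJ^T\|\le\varepsilon$, $\|J_kJ_k^T-JJ^T\|\le\varepsilon$ and $\|r_k-Je_k\|\le\varepsilon\|e_k\|$. If $F$ is affine and $\lambda=0$, the neighborhood can be taken to be $\mathbb R^n$.*

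*Proof.* By nondegeneracy, $S_\lambda(x^*)-\hat x=P(x^*-\hat x^*)$ on a ball $\mathcal O$ around $\hat x^*$. Shrink $\mathcal O$ so that the corresponding points $x=\hat x+e$ satisfy
$$\|F(x)\|_\infty\ge\tfrac\gamma2\|e\|,\qquad\|F(x)-F'(x)e\|\le\tfrac{2-\delta}4\|F(x)\|_\infty .$$
Let $x_k^*\in\mathcal O$. Since $\|u_k\|\ge M_k$, we have $\langle u_k,J_ke_k\rangle\ge\frac{2+\delta}4\|u_k\|^2$. Hence $J_k^Tu_k\ne0$ and
$$\|P(x_{k+1}^*-\hat x^*)\|^2\le\|e_k\|^2-2\alpha_k\langle u_k,J_ke_k\rangle+\delta\alpha_k\|u_k\|^2\le\|e_k\|^2-\tfrac{2-\delta}2\alpha_k\|u_k\|^2 .$$
Moreover,
$$\alpha_k\|u_k\|^2\ge\frac{\delta\gamma^2\|e_k\|^2}{4\|J_k\|^2},\qquad \|x_{k+1}^*-x_k^*\|^2=\delta\alpha_k\|u_k\|^2\le\frac{2\delta}{2-\delta}\|e_k\|^2 .$$
So the errors decay geometrically while the iterates stay in $\mathcal O$, and the dual path has length at most a fixed multiple of $\|e_0\|$. It therefore never leaves $\mathcal O$ if it starts close enough to $\hat x^*$.

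Finally, put $G_k=\int_0^1F'(x_k+t(x_{k+1}-x_k))\,dt\;PJ_k^T$. The three estimates follow from $\|e_k\|\le\|e_0\|$ and the continuity of $F'$. For affine $F$ and $\lambda=0$, take $\mathcal O=\mathbb R^n$. $\square$

### 3.1 Incoherent systems with constant threshold

Let the system be $(\mu,\tau)$-incoherent, and let $x_0^*$ lie in the neighborhood of Lemma 3.2 with $\varepsilon=\min\{\tau\mu,\gamma/2,\sqrt\tau/2\}$. Then
$$\tfrac\gamma2\|e_k\|\le M_k\le2\sqrt\tau\,\|e_k\| . \tag{3.3}$$
For single rows, (3.2) and (3.3) give the familiar bound $\mathrm{IT}_{\rm MR}\le C\gamma^{-2}$. Put $\rho=\max\{\vartheta,|1-\delta\tau|\}$, and note that
$$1-\rho\ge\tau\min\{1-\vartheta,\ \delta,\ 2-\delta\}. \tag{3.4}$$

**Lemma 3.3.** *Algorithm 1 satisfies $M_{k+1}\le(\rho+4\tau\mu\,\alpha_kN_k)M_k$.*

*Proof.* We have
$$\big|\|J_k^Tu_k\|^2-\|u_k\|^2\big|\le2\mu\|u_k\|_1^2\le2\mu N_k\|u_k\|^2,$$
that is, $|\delta-\alpha_k|\le2\mu\alpha_kN_k$. By (3.1),
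$$r_{k+1}=(r_k-\delta\tau u_k)+(\delta-\alpha_k)\tau u_k-\alpha_k(G_k-\tau I)u_k .$$
The entries of the first term are bounded by $|1-\delta\tau|M_k$ on $\mathcal I_k$ and by $\vartheta M_k$ elsewhere. The entries of each of the other two terms are bounded by $2\tau\mu\alpha_kN_kM_k$. $\square$

**Theorem 3.1.** *Let $\nu=64\tau\mu/((2-\delta)\theta\gamma^2)$. Under the assumptions of this subsection, Algorithm 1 satisfies*
$$\|e_k\|\le\Big(\frac{4\sqrt\tau}{\gamma}\Big)^{1/(\nu+1)}\exp\Big(-\frac{(1-\rho)k}{\nu+1}\Big)\|e_0\| .$$
*In particular,*
$$\mathrm{IT}_\theta\le C\Big(\frac{\mu}{\gamma^2}+\frac1\tau\log\frac{4\sqrt\tau}\gamma\Big). \tag{3.5}$$

*Proof.* Since $\|u_k\|^2\ge\theta N_kM_k^2$, inequalities (3.2) and (3.3) give
$$\|e_{k+1}\|\le\exp\Big(-\frac{(2-\delta)\theta\gamma^2}{16}\alpha_kN_k\Big)\|e_k\| .$$
Lemma 3.3 gives $M_{k+1}\le\exp(\rho-1+4\tau\mu\alpha_kN_k)M_k$. Raise the first inequality to the power $\nu$ and multiply. The unknown quantity $\alpha_kN_k$ cancels, leaving
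$$M_{k+1}\|e_{k+1}\|^\nu\le e^{-(1-\rho)}M_k\|e_k\|^\nu .$$
Iterating and using (3.3) proves the first claim. The second follows from (3.4). $\square$

### 3.2 Gaussian systems with constant threshold

**Lemma 3.4.** *For a Gaussian system, w.h.p. $\gamma\ge c/\sqrt n$ and, for every $b$ and every set $U$ of $b$ rows,*
$$\|(JJ^T-I)_{UU}\|\le C\Big(\sqrt{\tfrac{bL}n}+\tfrac{bL}n\Big),\qquad \|(JPJ^T-\tau I)_{UU}\|\le C\tau\Big(\sqrt{\tfrac{bL}s}+\tfrac{bL}s\Big). \tag{3.6}$$
*In particular, the system is $(\mu,\tau)$-incoherent with $\mu=C\sqrt{L/s}$.*

*Proof.* Write $J=\Gamma\Sigma^{1/2}/\sqrt n$ with $\Gamma$ standard Gaussian. Then $nJPJ^T=\Gamma P\Gamma^T+(\Gamma w)(\Gamma w)^T$, and the same holds with $I$ in place of $P$. W.h.p. $\|\Gamma w\|_\infty^2\le CL$. Lemma 3.1 with $t=C\sqrt{bL}$ and a union bound over at most $m^b$ sets give (3.6).

For a unit vector $v=Pv$ we have $\|Jv\|_\infty\ge\|Jv\|/\sqrt m$. Apply Lemma 3.1 to the $s$ columns of $\Gamma$ in $\mathcal S$, with $t=\sqrt m/10$. This gives $\gamma\ge(0.9-2^{-1/2})/\sqrt n$. $\square$

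**Theorem 3.2.** *For a Gaussian system, w.h.p.*
$$\mathrm{IT}_\theta\le Cn\sqrt{\frac{\log n}{s}},\qquad \frac{cn}{\log n}\le\mathrm{IT}_{\rm MR}\le Cn .$$

*Proof.* The upper bounds follow from Lemma 3.4 and Section 3.1.

For the lower bound, fix a unit vector $v=Pv$. W.h.p. $\|Jv\|_\infty\le C\sqrt{L/n}$. Start the maximum residual method at $\hat x^*+hv$. For small $h>0$, the same estimate holds for every $J_j$, and $\alpha_j\le2\delta$. By (3.1), the Cauchy-Schwarz inequality and (3.2),
$$\langle v,e_0-e_k\rangle\le C\sqrt{L/n}\sum_{j<k}\alpha_j\|u_j\|\le C\sqrt{kL/n}\;h .$$
The error can be halved only if the left side is at least $h/2$. $\square$

Up to logarithms, the guaranteed speedup is thus the square root of the sparsity.

### 3.3 Gaussian systems with randomized threshold

In this subsection, $\theta$ is replaced at step $k$ by
$$\theta_k=\theta\exp(-Z_k/\log n), \tag{3.7}$$
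where the $Z_k$ are independent standard exponential variables.

**Theorem 3.3.** *For a Gaussian system with $s\ge\tau_0n$, w.h.p. there is a neighborhood of $\hat x^*$ such that, for every $x_0^*$ in it, Algorithm 1 with (3.7) satisfies*
$$\mathrm{IT}(x_0^*)\le\exp\big(10\sqrt{\log n\log\log n}\big)$$
*with probability at least $1-1/n$ over the $Z_k$. For affine $F$ and $\lambda=0$, the neighborhood is $\mathbb R^n$.*

*Proof.* Assume the conclusion of Lemma 3.4, and use Lemma 3.2 with $\varepsilon=1/n$. Then (3.3) holds, and (3.6) holds for $J_kJ_k^T$ and $G_k$. Put
$$W=\lceil e^{\sqrt{L\log L}}\rceil,\quad Q=W^4,\quad H=\lceil L^3\rceil,\quad\sigma=\|e_0\|/\sqrt n,\quad t_k=\sqrt{\theta_k}M_k .$$
Only steps $k<\min\{\mathrm{IT}(x_0^*),n\}$ are considered. For them $c\sigma\le M_k\le2\sqrt n\sigma$. With probability at least $1-n^{-2}$, we have $Z_k\le3L$ for all $k<n$, and then $t_k\ge c\sigma$.

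*Quiet steps.* Call step $k$ *quiet* if $\alpha_k\|u_k\|^2\le n\sigma^2/Q^2$. By (3.2), at most $CQ^2$ steps are not quiet. By (3.6), $\alpha_k\ge c/(1+N_kL/n)$, and also $\|u_k\|^2\ge cN_k\sigma^2$. At a quiet step this implies, in turn,
$$N_k\le Cn/Q^2,\qquad\alpha_k=\delta+o(1),\qquad\|u_k\|^2\le Cn\sigma^2/Q^2 .$$

Write $r_{k+1}=r_k-\alpha_k\tau u_k-d_k$, where $d_k=\alpha_k(G_k-\tau I)u_k$. Say that step $k$ *hits* row $i$ if $|d_{k,i}|>\sigma/(WL)$. Let $A$ be a set of at most $N_k$ rows hit by a quiet step. Applying (3.6) to $A\cup\mathcal I_k$ gives
$$\frac{|A|\sigma^2}{W^2L^2}\le C\frac{N_kL}{n}\|u_k\|^2\le\frac{CN_kL\sigma^2}{Q^2}.$$
For large $n$ this forces $|A|\le N_k/(QW)$, which excludes $|A|=N_k$. Hence
$$\text{a quiet step hits at most }N_k/(QW)\text{ rows.} \tag{3.8}$$

*Deep steps.* Fix a starting time $k_0$. For $k\ge k_0$, let $\hat M_k$ be the largest $|r_{k,i}|$ among the rows not hit in steps $k_0,\dots,k-1$, or zero if there are none. Call step $k$ *deep* if $t_k\le\hat M_k$, and *very deep* if $t_k\le e^{-1/(2L)}\hat M_k$.

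Given the past, these events have the form $Z_k\ge z$ and $Z_k\ge z+1$. So a deep step is very deep with conditional probability at least $1/e$. By the Chernoff bound, with probability at least $1-ne^{-cH}$ the following holds for every $k_0<n$: if $H$ deep steps occur, then at least $H/4$ of the first $H$ are very deep.

Consider a run of at most $W$ consecutive quiet steps starting at $k_0$. In it, $|1-\alpha_k\tau|\le e^{-1/(2L)}$. Every step therefore satisfies $\hat M_{k+1}\le\hat M_k+\sigma/(WL)$, and a very deep step satisfies
$$\hat M_{k+1}\le e^{-1/(2L)}\hat M_k+\sigma/(WL).$$
After $H$ deep steps, and for the rest of the run,
$$\hat M_k\le2\sqrt n\,\sigma e^{-H/(8L)}+\sigma/L<t_k .$$
Thus the run contains at most $H$ deep steps.

*Length of a run.* We claim that such a run has fewer than $(H+1)^j$ steps if all its blocks have fewer than $Q^j$ rows. For $j=0$ the run is empty.

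Suppose the claim holds for $j$ and all blocks have fewer than $Q^{j+1}$ rows. By (3.8), fewer than $Q^j$ rows are hit during the run. A step with $N_k\ge Q^j$ then selects a row that has not been hit, so it is deep. There are at most $H$ such steps, and the claim for $j$ applies to the at most $H+1$ runs they leave. The total length is at most
$$H+(H+1)\big((H+1)^j-1\big)<(H+1)^{j+1}.$$

Take $j=\lceil L/\log Q\rceil$. Every quiet block has fewer than $n\le Q^j$ rows, and $(H+1)^j=W^{3/4+o(1)}<W$. So there are no $W$ consecutive quiet steps, and
$$\min\{\mathrm{IT}(x_0^*),n\}\le CQ^2W=CW^9\le e^{10\sqrt{L\log L}}<n .\qquad\square$$

## 4 Lower bounds

In this section, $\theta$ is constant again. Both lower bounds use the same mechanism. Many residuals lie just below the threshold, which is held up by one large residual, called the *leader*. Each step admits only a few of these rows, and their joint update creates the next leader.

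### 4.1 Incoherent systems

**Theorem 4.1.** *Let $\lambda=0$. There is $c>0$ such that, whenever $1/(cm)\le\mu\le c$, some $(\mu,1)$-incoherent $m\times m$ linear system satisfies*
$$\|JJ^T-I\|\le C\sqrt\mu,\qquad\gamma^{-2}\le2m,\qquad\mathrm{IT}_\theta\ge c\mu m .$$

*Proof.* Let $N=\lceil1/(\delta\vartheta\mu)\rceil$ and $T=\lfloor(m-1)/(N+1)\rfloor$. Choose disjoint sets $B_0,\dots,B_{T-1}$ of $N$ rows each, and further rows $p_0,\dots,p_T$, the leaders. For small $\mu$ we can choose $q\in(\theta,1)$ with $q^{2T}\ge0.9$ and
$$|1-\delta|+\frac{\delta\mu}{\vartheta(1-|1-\delta|)}<q^T . \tag{4.1}$$

Put $\mu_0=q^{3/2}/(\delta\vartheta N)\le\mu$. Let $G$ be symmetric with unit diagonal, with $G_{i,p_{k+1}}=-\mu_0$ for $i\in B_k$, and with no other nonzero entries. Then $\|G-I\|=\mu_0\sqrt N\le C\sqrt\mu\le0.1$. Take $J=G^{1/2}$, so that $\gamma^2\ge0.9/m$. Choose the initial residual to be $q^k$ on $B_k$, $q^{1/2}/\vartheta$ at $p_0$, and zero elsewhere.

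We show by induction that, for $k<T$, the block $\mathcal I_k$ consists of $B_k$, $p_k$ and possibly some earlier leaders. The rows of such a block are orthonormal, so its stepsize is $\delta$. If the claim holds before step $k$, the residuals at step $k$ are as follows.

- The leader $p_k$ has residual $q^{k+1/2}/\vartheta$.
- Later leaders, and the rows of $B_j$ with $j\ge k$, have their initial residuals.
- An earlier leader has been multiplied by $1-\delta$ at each selection, so its modulus is at most $|1-\delta|/\vartheta$.
- A row of $B_j$ with $j<k$ was multiplied by $1-\delta$ and then changed only by the selections of $p_{j+1}$. Its modulus is at most the left side of (4.1).

Hence the maximum is attained at $p_k$, the threshold is $q^{k+1/2}$, and the claim follows. For $k\le T/2$ and small $\mu$,
$$\frac{\|e_k\|^2}{\|e_0\|^2}\ge\frac9{11}\,\frac{\|r_k\|^2}{\|r_0\|^2}\ge\frac9{11}\,\frac{0.9\,N(T-k)}{NT+1/\theta}>\frac14 .\qquad\square$$

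The term $\mu/\gamma^2$ in (3.5) is therefore sharp. Fixing $\mu$ also shows that a condition number close to one guarantees only a bounded speedup.

### 4.2 Gaussian systems

Now the matrix is given and only the starting point can be chosen. The displacements $X_k$ of the linearized iteration are constructed first, and the starting point is fitted to them afterwards.

Let the system be Gaussian with $s\ge\tau_0n$, let $n$ be large, and put
$$T=\Big\lfloor\frac{\sqrt n}{L^2}\Big\rfloor,\qquad\Lambda=\Big\lfloor\frac n{L^{3/2}}\Big\rfloor,\qquad N=\frac{2\sqrt{2\pi n}}{\delta\vartheta\sqrt\tau}.$$
Note that $TN/\Lambda=O(L^{-1/2})$. The rows $R_0=\{1,\dots,\Lambda\}$ form the *pool*, and $T+1$ further rows $p_0,\dots,p_T$ are the leaders. Let $U$ be the set of all these rows.

Attach to each pool row independent uniform variables $z_i,\omega_i\in[0,1]$. The number $z_i$ is its tentative initial residual. The symbols $\mathbb P_a$ and $\mathbb E_a$ refer to an independent copy $(a,z,\omega)$ of $(a_i,z_i,\omega_i)$, with everything else fixed.

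**Construction.** Put $X_0=0$ and $\beta_{-1}\equiv1$. Step $k<T$ is *executed* if all earlier steps were and
$$\|X_k\|\le\sqrt n\,L^{-3/4},\qquad|R_k|\ge\Lambda-kN . \tag{4.2}$$
It has three parts.

1. *Threshold.* Choose $t_k$ so that the functions
$$\beta_k(a)=\min\{\beta_{k-1}(a),(t_k-\langle a,X_k\rangle)_+\},\qquad\Delta_k=\beta_{k-1}-\beta_k$$
satisfy $N\le\Lambda\,\mathbb E_a\Delta_k\le N+1$, and so that $t_k\ne|\zeta_j+\langle a_{p_j},X_k\rangle|$ for all $j<k$. Put $\zeta_k=t_k/\vartheta-\langle a_{p_k},X_k\rangle$.

2. *Block.* Let $V_k=\operatorname{span}\{w,X_1,\dots,X_k\}$. Let $g_k$ be the normalized component of $Pa_{p_{k+1}}$ orthogonal to $V_k$. Define
$$q_k=1-\sum_{j<k}\mathbb P_a(\mathcal E_j),\qquad\eta_k=\frac{\Lambda q_k}{2t_k|R_k|},$$
$$\mathcal E_k=\{(a,z,\omega):\ \beta_k(a)\le z<\beta_{k-1}(a),\ \langle a,g_k\rangle<0,\ \omega\le\eta_k\}.$$
Put $B_k=\{i\in R_k:(a_i,z_i,\omega_i)\in\mathcal E_k\}$ and $R_{k+1}=R_k\setminus B_k$.

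3. *Update.* Put $u_{k,i}=t_k+z_i-\beta_k(a_i)$ for $i\in B_k$. For $j\le k$, put $u_{k,p_j}=\zeta_j+\langle a_{p_j},X_k\rangle$ if this number has modulus at least $t_k$. All other entries of $u_k$ are zero. Set
$$\alpha_k=\delta\|u_k\|^2/\|J^Tu_k\|^2,\qquad X_{k+1}=X_k-\alpha_kPJ^Tu_k .$$

As $t_k$ decreases, $\mathbb E_a\Delta_k$ increases continuously from $0$ to $\mathbb E_a\beta_{k-1}\ge1/2$. So the admissible values of $t_k$ contain an interval, and we take the first admissible rational in a fixed enumeration.

The sets $\mathcal E_k$ are disjoint. Their first condition says that the row first reaches the threshold at step $k$. The second says that it pushes the next leader upwards. The third thins the block so that the average effects of successive blocks telescope. This telescoping gives the key estimate (4.3), whose constant does not grow with $k$.

**Lemma 4.1.** *Let $\psi_k=\Delta_k+\Delta_k^2/(2t_k)$. At every executed step,*
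$$t_k=1+O(L^{-1/4}),\qquad\eta_k=\tfrac12+o(1),\qquad\Lambda\,\mathbb E_a\psi_k=N(1+O(L^{-1/4})),$$
*and for every $v\in\mathbb R^n$,*
$$\Big|\sum_{j\le k}\mathbb E_a[\langle v,a\rangle\psi_j(a)]\Big|\le\frac5n\max_{j\le k}|\langle\Sigma v,X_j\rangle| . \tag{4.3}$$

*Proof.* By (4.2), the set $\mathcal A=\{a:\max_{j\le k}|\langle a,X_j\rangle|\le4L^{-1/4}\}$ has probability at least $1-n^{-3}$. Since $\mathbb E_a\Delta_k>n^{-3}$, some $a\in\mathcal A$ has $\Delta_k(a)>0$. This gives $t_k<1+4L^{-1/4}$. The lower bound on $t_k$ follows from
$$1-T(N+1)/\Lambda\le\mathbb E_a\beta_k\le(t_k)_++\mathbb E_a|\langle a,X_k\rangle| .$$
Both $q_k$ and $|R_k|/\Lambda$ are $1-o(1)$, which gives the estimate of $\eta_k$. On $\mathcal A$ we have $\Delta_k\le1-\beta_k=O(L^{-1/4})$, which gives the estimate of $\mathbb E_a\psi_k$.

For (4.3), put
$$\Psi=\sum_{j\le k}\psi_j=1-\beta_k+\sum_{j\le k}\frac{\Delta_j^2}{2t_j}.$$
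If $a$ is replaced by $a'$, each $\beta_j$ changes by at most $d=\max_{j\le k}|\langle a'-a,X_j\rangle|$. So $\Delta_j^2$ changes by at most $2d(\Delta_j(a)+\Delta_j(a'))$. Since $\sum_j\Delta_j\le1$ and $2t_j\ge1$, the function $\Psi$ changes by at most $5d$. Gaussian integration by parts gives $\mathbb E_a[\langle v,a\rangle\Psi]=n^{-1}\mathbb E_a\langle\Sigma v,\nabla\Psi\rangle$, and (4.3) follows. $\square$

Put $f_k=\sum_{l\in B_k}u_{k,l}a_l$, and let $f_k^{(i)}$ be the same sum without the term $l=i$. Put also
$$\bar f_k=\frac\Lambda4\mathbb E_a[\psi_k(a)\,a]-\frac{\Lambda\,\mathbb E_a\psi_k}{2\sqrt{2\pi n}}\,g_k . \tag{4.4}$$
By Lemma 4.1, the coefficient of $-g_k$ is $(1+O(L^{-1/4}))/(\delta\vartheta\sqrt\tau)$.

**Lemma 4.2.** *W.h.p., for every executed step $k$ and every $i\in U$:*

*(a) $N/5\le|B_k|\le N$;*

*(b) $\langle a_i,g_k\rangle=\sqrt\tau\,\mathbf 1\{i=p_{k+1}\}+O(\sqrt{L/n})$ and $\langle a_i,w\rangle=O(\sqrt{L/n})$;*

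*(c) $\|f_k\|^2=(1+O(L/\sqrt n))\sum_{l\in B_k}u_{k,l}^2$;*

*(d) $\sum_{j\le k}\langle Pa_i,f_j^{(i)}-\bar f_j\rangle=O(L^{-1/4})$.*

*Proof.* Let $\mathcal F_k$ be generated by $a_{p_0},\dots,a_{p_{k+1}}$, the sets $B_j$ with $j<k$, and the triples of their members. It determines whether step $k$ is executed, and it determines $\mathcal E_k$.

The only information revealed about a row of $R_k$ is that its triple avoids $\mathcal E_0\cup\dots\cup\mathcal E_{k-1}$. By induction, given $\mathcal F_k$ these triples are independent, each with the original law conditioned on this event of probability $q_k$. The same holds for the remaining triples if the data of one fixed row $i$ are added to $\mathcal F_k$. Each estimate below fails with probability $O(n^{-3})$, so a union bound over $i$ and $k$ suffices.

(a) Since $g_k\perp w$, the variable $\langle a,g_k\rangle$ is $N(0,1/n)$ and independent of the component of $a$ orthogonal to $g_k$. That component determines $\beta_0(a),\dots,\beta_k(a)$. Hence $\mathbb P_a(\mathcal E_k)=\frac12\eta_k\mathbb E_a\Delta_k$. So $|B_k|$ is conditionally binomial with mean $(1+o(1))N/4$, and the Chernoff bound applies.

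(b) The row $a_{p_{k+1}}$ is independent of $V_k$ and of all other rows. The component that defines $g_k$ is therefore an isotropic Gaussian vector with coordinate variance $1/n$ in a space of dimension $s-O(T)$. Its length is $\sqrt\tau+O(\sqrt{L/n})$, and its direction is uniform. Together with $\|a_i\|\le2$, this gives the first claim. The second is a Gaussian tail bound.

(c) Condition also on the set $B_k$, with $|B_k|\le N$. Its triples are then independent and conditioned on $\mathcal E_k$, where $\mathbb P_a(\mathcal E_k)\ge1/n$. Let $\Pi$ be the projector onto $V_k+\mathbb Rg_k$, of rank $d\le T+1$.

The event $\mathcal E_k$ and the coefficients $u_{k,l}$ involve $a_l$ only through $\Pi a_l$. Thus $\|(I-\Pi)f_k\|^2/\sum_{l\in B_k}u_{k,l}^2$ has the law of $\chi^2_{n-d}/n$, and it equals $1+O(\sqrt{L/n})$.

The law of the matrix $(\Pi a_l)_{l\in B_k}$ has density at most $n^N$ with respect to its unconditioned law. By Lemma 3.1 with $t=2\sqrt{NL}$, its squared norm is $O(NL/n)=O(L/\sqrt n)$, except with probability $2n^{-N}$. This bounds $\|\Pi f_k\|^2$ and proves (c).

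(d) Integrating over $z$ and $\omega$, and then over $\langle a,g_j\rangle$, gives
$$\mathbb E[f_j\mid\mathcal F_j]=\frac{|R_j|\eta_j}{q_j}\,\mathbb E_a\big[\mathbf 1\{\langle a,g_j\rangle<0\}\,t_j\psi_j(a)\,a\big]=\bar f_j .$$
Now add the data of row $i$ to the filtration and put $v=Pa_i$. We may assume $\|v\|\le2$. The conditional mean of $\langle v,f_j^{(i)}\rangle$ is $(1-\mathbf 1\{i\in R_j\}/|R_j|)\langle v,\bar f_j\rangle$. Since $\psi_j\le2$, we have $\|\bar f_j\|\le C\Lambda/\sqrt n$. The corrections to $\langle v,\bar f_j\rangle$ therefore sum to $O(T/\sqrt n)$.

Conditionally, $\langle v,f_j^{(i)}\rangle$ is a sum of independent variables $Y$ with $|Y|\le3|\langle v,a\rangle|\mathbf 1_{\mathcal E_j}$. Use the inequality
$$\log\mathbb Ee^{h(Y-\mathbb EY)}\le\tfrac12h^2\,\mathbb E[Y^2e^{|hY|}]$$
with $h=\pm L^{5/4}$. Because the $\mathcal E_j$ are disjoint, the conditional logarithmic moment generating functions of the centered sums add up, over all executed steps, to at most
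$$Ch^2\Lambda\,\mathbb E_a\big[\langle v,a\rangle^2e^{3|h\langle v,a\rangle|}\big]\le Ch^2\Lambda/n\le CL .$$
Markov's inequality for the associated exponential martingale bounds the centered partial sums by $CL/|h|=CL^{-1/4}$. $\square$

Put $y_k=\sum_{j<k}\alpha_ju_j$, so that $X_k=-PJ^Ty_k$. The effect of the other rows on row $i$ is
$$\xi_{k,i}=\langle a_i,X_k\rangle+\|Pa_i\|^2y_{k,i}=-\sum_{l\ne i}\langle Pa_i,a_l\rangle y_{k,l}.$$
The next lemma shows that this effect is negligible, apart from one push that raises each leader.

**Lemma 4.3.** *On the events of Lemmas 3.4 and 4.2, all $T$ steps are executed, and for $k\le T$ and $i\in U$,*
$$\big|\xi_{k,i}-\vartheta^{-1}\mathbf 1\{i\in\{p_1,\dots,p_k\}\}\big|\le L^{-1/5},\qquad\sum_{j<k}|\alpha_j-\delta|\le L^{-1/5}. \tag{4.5}$$
*Moreover, $\|X_k\|\le C\sqrt{kN}$ for $k\le T$, and $|\zeta_l+\langle a_{p_l},X_k\rangle|<t_k/\vartheta$ for $l<k<T$.*

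*Proof.* We use induction, the case $k=0$ being trivial. Suppose the steps before $k$ are executed and (4.5) holds up to time $k$. The constants below do not depend on $k$, and $\mu=O(\sqrt{L/n})$.

*Leaders.* For a leader $p_l$, put $b_j=\zeta_l+\langle a_{p_l},X_j\rangle$, so that $b_l=t_l/\vartheta$. Suppose it is used at step $j$, and not at any step strictly between $j$ and $j'$, where $j<j'\le k$. By (4.5),
$$b_{j'}=(1-\alpha_j\|Pa_{p_l}\|^2)\,b_j+o(1).$$
Since $|b_j|\ge t_j\ge1/2$, it follows that $|b_{j'}|\le\frac{1+\rho}2|b_j|$. This gives the last assertion of the lemma. It also shows that each leader is used $O(1)$ times in the executed steps up to and including $k$, with bounded coefficients.

Each pool row is used at most once. So for $j\le k$, the vector $y_j$ has at most $j(N+1)$ nonzero entries, all bounded. By (3.6),
$$\|X_j\|\le C\sqrt{jN}\le C\sqrt n/L .$$
If $k=T$, the proof is complete. Otherwise this bound and Lemma 4.2(a) give (4.2), so step $k$ is executed. With $\ell_j=\sum_l|u_{j,p_l}|$, we have $\sum_{j\le k}\ell_j\le CT$.

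*Stepsizes.* The nonzero entries of $u_j$ have modulus at least $1/2$, so $\|u_j\|_1\le2\|u_j\|^2$. Use Lemma 4.2(c) for the pool rows and incoherence for all terms that involve a leader. This gives
$$\|J^Tu_j\|^2=\big(1+O(L/\sqrt n+\mu\ell_j)\big)\|u_j\|^2 .$$
Hence $\sum_{j\le k}|\alpha_j-\delta|=O(1/L)$.

*Effects between rows.* For $i\in U$ and $j\le k$, the induction hypothesis, the bounds on $y_j$ and $X_j$, and Lemma 4.2(b) give
$$\langle\Sigma Pa_i,X_j\rangle=\langle a_i,X_j\rangle+\langle a_i,w\rangle\langle w,X_j\rangle=O(1).$$
By (4.3), the first terms of (4.4) therefore contribute $O(\Lambda/n)$ to every partial sum of $\langle Pa_i,\bar f_j\rangle$. The second terms are evaluated by Lemma 4.2(b). With Lemma 4.2(d), we obtain for all $k'\le k$
$$\sum_{j\le k'}\langle Pa_i,f_j^{(i)}\rangle=-\frac1{\delta\vartheta}\mathbf 1\{i\in\{p_1,\dots,p_{k'+1}\}\}+O(L^{-1/4}).$$
In particular, every summand is $O(1)$. So replacing $\alpha_j$ by $\delta$ in the next sum costs $O(1/L)$, and
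$$\xi_{k+1,i}=-\sum_{j\le k}\alpha_j\langle Pa_i,f_j^{(i)}\rangle+O\Big(\mu\sum_{j\le k}\ell_j\Big)=\frac1\vartheta\mathbf 1\{i\in\{p_1,\dots,p_{k+1}\}\}+O(L^{-1/4}).$$
For large $n$, this proves (4.5) at time $k+1$. $\square$

**Theorem 4.2.** *For a Gaussian system with $s\ge\tau_0n$ and any fixed $\theta\in(0,1)$ and $\delta\in(0,2)$, w.h.p.*
$$\frac{c\sqrt n}{\log^2n}\le\mathrm{IT}_\theta\le C\sqrt{n\log n}.$$

*Proof.* The upper bound is contained in Theorem 3.2. For the lower bound, work on the events of Lemma 4.3.

By (3.6), the matrix with rows $(Pa_i)^T$, $i\in U$, has all its singular values equal to $\sqrt\tau+o(1)$. Let $v_0=Pv_0$ be the least-norm solution of
$$\langle a_i,v_0\rangle=\begin{cases}z_i,&i\in B_0\cup\dots\cup B_{T-1},\\ \zeta_j,&i=p_j,\ j<T,\\0,&\text{for all other }i\in U,\end{cases}$$
and put $v_k=v_0+X_k$. By (4.5), $\zeta_j=o(1)$ for $j\ge1$. All prescribed values are thus bounded, and $\|v_k\|\le C\sqrt{TN}\le C\sqrt n/L$.

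Fix $k<T$. The residuals $\langle a_i,v_k\rangle$ are as follows.

- *Current and earlier leaders.* The leader $p_k$ has residual $t_k/\vartheta$. Earlier leaders have smaller modulus by Lemma 4.3, and this modulus differs from $t_k$ by construction.
- *Later leaders and unused pool rows.* Their residuals are $o(1)$ by (4.5).
- *Rows outside $U$.* They are independent of $v_0,\dots,v_T$, so w.h.p. all their residuals are $O(L^{-1/2})$.
- *Rows $i\in B_j$.* For $l\le j$ we have $\langle a_i,X_l\rangle=o(1)$. Hence $\beta_j(a_i)$ and $z_i$ are both $1-o(1)$. There are three cases.
  - If $k<j$, then $z_i<\beta_{j-1}(a_i)\le t_k-\langle a_i,X_k\rangle$, so the residual lies in $(0,t_k)$.
  - If $k=j$, then $\beta_j(a_i)=t_j-\langle a_i,X_j\rangle$. The residual equals $u_{j,i}=1+o(1)$, and it exceeds $t_j$ almost surely.
  - If $k>j$, the residual is $1-\delta\tau+o(1)$, whose modulus is less than $t_k$.

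It follows that $\|Jv_k\|_\infty=t_k/\vartheta$ and that the rule (1.2), applied to $Jv_k$, produces exactly $u_k$. Moreover, no residual lies on the threshold.

Start Algorithm 1 at $x_0^*=\hat x^*+hv_0$. Since there are no ties, (3.1) and induction give $e_k/h\to v_k$ as $h\downarrow0$, for every $k\le T$.

By Lemma 4.2(a), at least $TN/5$ of the prescribed residuals are $1-o(1)$. So $\|v_0\|\ge c\sqrt{TN}$, whereas $\|X_k\|\le C\sqrt{kN}$. Hence $\|v_k\|\ge\frac34\|v_0\|$ for all $k\le c'T$, with a constant $c'>0$. This proves $\mathrm{IT}_\theta\ge c'T$. $\square$

## 5 Conclusions

In this paper, the acceleration guaranteed by the greedy block rule is determined. It is of order $1/\mu$ for incoherent systems. For Gaussian linear and quadratic systems with proportional sparsity, it is $\sqrt n$ up to logarithms. The slow Gaussian trajectories rely on precise control of the threshold, and a random relative perturbation of order $1/\log n$ removes them.

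For nonlinear $F$ or $\lambda>0$, the results need neither the tangential cone condition nor a smooth $\varphi$, but they hold only near a nondegenerate subgradient. The bound of Theorem 3.3 is asymptotic and is not informative at practical sizes.

Two questions remain open. The first is whether the speedup $\sqrt s$ of Theorem 3.2 is sharp when $s=o(n)$. The second is whether a constant threshold already achieves $n^{o(1)}$ iterations from a typical starting point.

## References

[1] R. Gower, D. A. Lorenz and M. Winkler. A Bregman-Kaczmarz method for nonlinear systems of equations. *Comput. Optim. Appl.*, 87:1059–1098, 2024.

[2] A. Xiao, X. Gao and J.-F. Yin. A fast block nonlinear Bregman-Kaczmarz method with averaging for nonlinear sparse signal recovery. arXiv:2502.15529, 2025.

[3] Y.-Q. Niu and B. Zheng. A greedy block Kaczmarz algorithm for solving large-scale linear systems. *Appl. Math. Lett.*, 104:106294, 2020.

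[4] A. Xiao, J.-F. Yin and N. Zheng. On fast greedy block Kaczmarz methods for solving large consistent linear systems. arXiv:2210.05128, 2022.

[5] W. Bao, J. Li, L. Xing and W. Li. A greedy double-block nonlinear Bregman-Kaczmarz method for nonlinear equations. arXiv:2610.15676, 2026.

[6] T. Blumensath and M. E. Davies. Stagewise weak gradient pursuits. *IEEE Trans. Signal Process.*, 57:4333–4346, 2009.

[7] I. Necoara. Faster randomized block Kaczmarz algorithms. *SIAM J. Matrix Anal. Appl.*, 40:1425–1452, 2019.

[8] E. Liu and V. N. Temlyakov. Super greedy type algorithms. *Adv. Comput. Math.*, 37:493–504, 2012.

[9] J. Nutini, B. Sepehry, I. Laradji, M. Schmidt, H. Koepke and A. Virani. Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph. arXiv:1612.07838, 2016.

[10] J. Haddock and A. Ma. Greed works: an improved analysis of sampling Kaczmarz-Motzkin. arXiv:1912.03544, 2019.

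[11] E. T. Hale, W. Yin and Y. Zhang. Fixed-point continuation for $\ell_1$-minimization: methodology and convergence. *SIAM J. Optim.*, 19:1107–1130, 2008.

[12] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington-Kirkpatrick model. *Comm. Math. Phys.*, 325:333–366, 2014.

[13] M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory*, 57:764–785, 2011.

[14] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 51:385–463, 2004.

[15] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, pages 317–366. North-Holland, 2001.
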